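# The Length of Pseudoinverse Formulas in Data-Driven Observer Design for Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-order observers for descriptor systems can be designed from noise-free input–state–output data by solving one linear matrix equation under a stability constraint. This paper asks whether a stable solution can always be obtained by a fixed number of sums, products and Moore–Penrose inverses of the data matrices and their transposes. The answer is negative. For systems of order $n$, with scalar coefficients that may be tuned to the data, the shortest such formula has $\log_2 n+O(1)$ operations in the worst case. The lower bound holds for explicit systems with bounded integer entries, and it covers standard, unknown input and extended state observers. For dual normalizable systems with stable finite spectrum, no unknown inputs and sufficiently rich data, the worst-case length is instead of order $\log s$, where $s$ is the nilpotency index. If such a system is also C-controllable and its descriptor matrix has rank $n-1$, then for every sufficiently rich experiment some output matrix forces a length of this order.

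## 1. Introduction

Much of the appeal of data-driven control lies in short matrix formulas that turn recorded trajectories into a design. For state estimation, Turan and Ferrari-Trecate [2] obtained an unknown input observer (UIO) by computing one solution of a linear equation in the data and testing it for stability. Disarò and Valcher [3] showed that the solutions with a Schur stable state block parametrize all UIOs. Zhang, Wang, Huang, Sun and Fernando [1] recently carried this theory over to descriptor systems. They found that a single equation governs the standard observer, the UIO and the extended state observer (ESO), whether or not the system is singular.

These results characterize existence, but they leave the stable solution to be selected. In [1], the general solution is written as $X_fD^\dagger+K_1(I-DD^\dagger)$, where $X_f$ and $D$ are data matrices and $K_1$ is free. The first numerical example there succeeds with $K_1=0$. This choice can fail (Example 1 below). It is natural to ask whether some other closed expression in the same data matrices always succeeds, perhaps one with weights, regularization or nested projections.

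Related problems suggest that it might. The minimum-norm linear predictor has stable extraneous roots [4], and a Moore–Penrose choice of data-driven ARX model has stable non-minimal modes [5]. Breukelman et al. [6] gave an input estimator, built from two nested pseudoinverses of deep Hankel matrices, that is stable exactly when the invariant zeros are stable. For known models, Kleinman's stabilizing gain [7] is explicit, but it contains a sum whose length grows with the order. Dimension-free matrix expressions have been studied in connection with convexity [11] and algebraic complexity [12]. To our knowledge, no lower bound is known on the length of an expression that only has to return *some* stable observer. Counting degrees in the matrix entries does not give one, because a single inversion already creates degree $n$.

This paper settles the question. Its contributions are the following.

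1. We exhibit systems of order $n$ with bounded integer entries, and rich data sets for them, on which every successful formula has more than $\log_2n-6$ operations. This holds even if the formula is chosen after the data are seen, and it applies to the standard observer, the UIO and the ESO.
2. The bound is sharp up to an additive constant. With one tuned scalar, $\lceil\log_2n\rceil+24$ operations suffice whenever a stable solution exists. Without tuning, $4\lceil\log_2n\rceil+19$ suffice. These constructions combine Kleinman's gain with classical doubling devices [9,10].
3. For systems with stable finite spectrum and no unknown inputs, under the assumptions of [1], one formula of length $O(\log s)$ works in all dimensions, and this order is optimal. Thus the cost for stable systems is determined by the index $s$.
4. For every stable C-controllable system with $rk(E)=n-1$ and every sufficiently rich experiment, some output matrix forces more than $\frac12\log_2s-3$ operations. This remains true after any fixed preprocessing of the input–state data.

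Section 2 recalls the design equation and defines formulas. Section 3 gives the upper bounds. Section 4 proves the explicit lower bound, and Section 5 treats arbitrary experiments. Section 6 contains examples.

*Notations:* $Im(M)$, $Ker(M)$, $rk(M)$ and $M^\dagger$ are the image, kernel, rank and Moore–Penrose inverse of $M$. Vertical stacking is written $\mathbf{col}\{\cdot\}$, and $\mathcal H_L(\cdot)$ is a Hankel matrix of depth $L$. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, with $e_0=e_{n+1}=0$, and $J$ is the shift $Je_j=e_{j+1}$. For a vector $\xi$, we put $\hat\xi(\zeta)=\sum_{j\ge1}\xi_j\zeta^j$. Congruences refer to formal power series in $\zeta$.

## 2. Preliminaries and data-based formulas

Consider the regular descriptor system

$$Ex(k+1)=Ax(k)+Bu(k)+F\eta(k),\qquad y(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The unknown input $\eta$ is absent unless stated otherwise. There are invertible matrices $S$ and $P=[P_1,P_2]$ such that [14]

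$$SEP=\begin{bmatrix}I_{n_1}&0\\0&R\end{bmatrix},\quad SAP=\begin{bmatrix}A_1&0\\0&I_{n_2}\end{bmatrix},\quad SB=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad CP=[C_1,C_2],\tag{2}$$

where $R$ is nilpotent of index $s$. Write $P^{-1}x=\mathbf{col}\{z_1,z_2\}$ and $Q=[B_2,RB_2,\dots,R^{s-1}B_2]$. Then $z_2(k)=-Q\,\mathbf{col}\{u(k),\dots,u(k+s-1)\}$. The system is *stable* if $A_1$ is Schur stable. It is *C-controllable* if $(A_1,B_1)$ is controllable and $rk(Q)=n_2$.

Given a recorded trajectory $(u_d,x_d,y_d)$, let $U_p,X_p,Y_p$ collect the samples at times $0,\dots,T-1$, and let $X_f,Y_f$ collect those at times $1,\dots,T$. These five matrices are the *data matrices*. Put $W=\mathbf{col}\{U_p,Y_p,Y_f\}$ and $D=\mathbf{col}\{X_p,W\}$. The observer of [1], with state estimate $x_o$, is

$$x_o(k+1)=\Sigma_Xx_o(k)+\Sigma_W\,\mathbf{col}\{u(k),y(k),y(k+1)\},\tag{3}$$

where $\Sigma=[\Sigma_X,\Sigma_W]$ solves

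$$X_f=\Sigma_XX_p+\Sigma_WW.\tag{4}$$

**Definition 1.** A solution $\Sigma$ of (4) is *stable* if $\Sigma_X$ is Schur stable.

**Assumption 1 (Dual normalizability).** $rk(\mathbf{col}\{E,C\})=n$. Equivalently, $\mathbf{col}\{R,C_2\}$ has full column rank.

**Assumption 2 (Rich data).** The matrix $\mathbf{col}\{\mathcal H_1(z_{1d[0,T-1]}),\mathcal H_{s+1}(u_{d[0,T+s-1]})\}$ has full row rank.

Under these assumptions, every stable solution makes (3) converge, and one exists if and only if (1) is detectable [1, Theorems 1 and 2]. The UIO and ESO designs of [1] also amount to finding a stable solution of (4). In the UIO case, Assumption 2 is imposed on $\mathbf{col}\{u,\eta\}$.

We use Assumption 2 in the following form. For $g\in\mathbb R^T$,

$$U_pg=u,\qquad X_pg=P\begin{bmatrix}z_1\\Rz_2^+-B_2u\end{bmatrix},\qquad X_fg=P\begin{bmatrix}A_1z_1+B_1u\\z_2^+\end{bmatrix},\tag{5}$$

and $(z_1,u,z_2^+)$ ranges over all of $\mathbb R^{n_1}\times\mathbb R^m\times Im(Q)$ as $g$ varies.

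We now define closed forms. The data matrices act between four *base spaces*: the state space $\mathbb R^n$, the input space $\mathbb R^m$, the output space $\mathbb R^p$ and the sample space $\mathbb R^T$. These are regarded as different even if their dimensions agree. Each block row and block column of a matrix in a formula belongs to one base space. A block matrix is called *scalar* if its blocks between equal base spaces are real multiples of the identity and its other blocks are zero.

**Definition 2 (Formula).** An *operand* built on $Z$ is a matrix $\Xi_0+\Xi_1Z\Xi_2$ or $\Xi_0+\Xi_1Z^\top\Xi_2$ with scalar $\Xi_0,\Xi_1,\Xi_2$. A *formula of length $N$* is a list of $N$ operations

$$Z_i=M_1+M_2,\qquad Z_i=M_1M_2\qquad\text{or}\qquad Z_i=M_1^\dagger,$$

where $M_1,M_2$ are conformable operands built on data matrices or on earlier results. Its output is one more such operand, partitioned like $\Sigma$.

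A formula can be evaluated on data matrices of any dimensions. For example, $X_fD^\dagger$ has length five, since stacking $D$ takes three sums.

**Remark 1.** Transposition, scaling, block extraction and the addition of a ridge term are free, and intermediate results may be reused. Our lower bounds exclude all short formulas on one data set. They therefore also apply to procedures that branch, or that choose coefficients by arbitrary computations. Entrywise operations, matrix square roots and spectral decompositions are outside Definition 2, although Theorem 4 admits them as preprocessing of the input–state data.

## 3. Observer design by formulas of logarithmic length

The first lemma is Kleinman's construction [7] in dual form; see [8] for singular transition matrices. We include a proof because neither invertibility nor observability is available here.

**Lemma 1.** Let $G_j=\sum_{i<j}(H\Phi^i)^\top H\Phi^i$, and let $\nu\ge1$ satisfy $Ker(G_\nu)=Ker(G_{\nu+1})$. Put

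$$K=\Phi^{\nu+1}G_{\nu+1}^\dagger(H\Phi^\nu)^\top.$$

Then every eigenvalue $\lambda$ of $\Phi-KH$ with $|\lambda|\ge1$ is an unobservable eigenvalue of $(\Phi,H)$.

**Proof:** Let $M=\Phi\big(I-G_{\nu+1}^\dagger(G_{\nu+1}-G_\nu)\big)$. Then $(\Phi-KH)\Phi^\nu=\Phi^\nu M$. Modulo $Im(\Phi^\nu)$, the matrix $\Phi-KH$ acts as $\Phi$, hence nilpotently. So $Mv=\lambda v$ for some $v\ne0$.

Put $v'=v-G_{\nu+1}^\dagger(G_{\nu+1}-G_\nu)v$. Then $\Phi v'=\lambda v$ and $G_{\nu+1}v'=G_\nu v$. Writing $|v|_j^2=v^*G_jv$, we have $|v'|_{\nu+1}^2=\|Hv'\|^2+|\lambda|^2|v|_\nu^2$. Therefore

$$|v-v'|_\nu^2=|v|_\nu^2-2|v'|_{\nu+1}^2+|v'|_\nu^2\le|v|_\nu^2-|v'|_{\nu+1}^2\le-\|Hv'\|^2.$$

Thus $Hv'=0$, and $v-v'\in Ker(G_{\nu+1})\cap Im(G_{\nu+1}^\dagger)=\{0\}$. It follows that $\Phi v=\lambda v$ and $Hv=0$. $\square$

Let $\nu=2^\ell$. From the data, compute

$$\Pi=I-W^\dagger W,\qquad\bar X=X_p\Pi,\qquad\Phi=X_f\bar X^\dagger,\qquad H=I-\bar X\bar X^\dagger.\tag{6}$$

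Starting from $G_1=H$, perform $\ell$ doubling steps as in [9]:

$$G_{2j}=G_j+(\Phi^j)^\top G_j\Phi^j,\qquad\Phi^{2j}=\Phi^j\Phi^j.\tag{7}$$

Finally, with $\Psi=(\Phi^\nu)^\top H$, set

$$\Sigma_X=\Phi\big(I-\Phi^\nu(G_\nu+\Psi\Psi^\top)^\dagger\Psi\big),\qquad\Sigma_W=(X_f-\Sigma_XX_p)W^\dagger.\tag{8}$$

**Theorem 1 (Upper bound in terms of the order).** Suppose that (4) has a stable solution and $n\le2^\ell$.

(i) The formula (6)–(8), of length $4\ell+19$, returns a stable solution.

(ii) There is a formula of length $\ell+24$, with one parameter $a\in[0,1)$, that returns a stable solution whenever $a$ is not an eigenvalue of $\Phi$.

**Proof:** (i) A matrix $\Sigma_X$ belongs to a solution of (4) if and only if $\Sigma_X\bar X=X_f\Pi$, and the second equation of (8) then completes it. If (4) is solvable, these matrices are exactly $\Phi-KH$ with $K$ arbitrary, because $\Pi\bar X^\dagger=\bar X^\dagger$. A stable solution therefore exists only if $(\Phi,H)$ is detectable.

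Since $H$ is an orthogonal projector, (8) is $\Phi-KH$ with the gain of Lemma 1. The kernel condition holds because $\nu\ge n$, so $\Sigma_X$ is Schur stable. Forming $W$ and (6) takes 8 operations, (7) takes $4\ell$, and (8) with the assembly of $\Sigma$ takes 11.

(ii) The matrix $\Phi_a=(\Phi-aI)/(1-a)$ is invertible. Let $G_j$ now refer to $(\Phi_a,H)$. The following discrete analogue of Van Loan's identity [10] holds by induction on $j$:

$$\begin{bmatrix}\Phi_a&0\\\Phi_a^{-\top}H&\Phi_a^{-\top}\end{bmatrix}^j=\begin{bmatrix}\Phi_a^j&0\\(\Phi_a^{-\top})^jG_j&(\Phi_a^{-\top})^j\end{bmatrix}.$$

Hence $\Phi_a^\nu$ and $G_\nu$ are obtained by $\ell$ squarings and five further operations. Take $K$ from Lemma 1 for $(\Phi_a,H)$, and put

$$\Sigma_X=aI+(1-a)(\Phi_a-KH)=\Phi-(1-a)KH.$$

If $\lambda$ is an eigenvalue of $\Sigma_X$ with $|\lambda|\ge1$, then $|\lambda-a|/(1-a)\ge1$. By Lemma 1, $\lambda$ is unobservable for $(\Phi,H)$, which contradicts detectability. $\square$

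For stable systems, the dependence on $n$ can be removed.

**Theorem 2 (Upper bound in terms of the index).** For each $\ell\ge0$ there is a formula of length at most $5\ell+43$ with the following property. It returns a stable solution for every stable system (1) without unknown inputs, of any order, provided that $s\le2^\ell$ and Assumptions 1 and 2 hold.

**Proof:** We first separate the slow and fast states. With $\nu=2^\ell$, put

$$V=X_p\big((X_p-X_f)(I-U_p^\dagger U_p)\big)^\dagger,\qquad\Omega=V^\nu(V^{2\nu})^\dagger V^\nu.$$

Let $\mathcal X=Im(P_1)\oplus Im(P_2Q)$, which contains all recorded states. For $g\in Ker(U_p)$, (5) gives

$$(X_p-X_f)g=P\,\mathbf{col}\{(I-A_1)z_1,(R-I)z_2^+\},$$

and these vectors fill $\mathcal X$. Hence $V$ vanishes on $\mathcal X^\perp$ and acts on $\mathcal X$ as

$$P\,\mathrm{diag}\big((I-A_1)^{-1},\,R(R-I)^{-1}\big)P^{-1}.$$

So $V^\nu$ maps $Im(P_1)$ onto itself and vanishes on $Im(P_2Q)\oplus\mathcal X^\perp$. In particular, $Ker(V^{2\nu})=Ker(V^\nu)$, which gives $\Omega V^\nu=V^\nu$. Thus $\Omega$ is the projector onto $Im(P_1)$ along $Im(P_2Q)\oplus\mathcal X^\perp$ (cf. [15]).

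For the slow part, let $[\Sigma_1,\Sigma_u]=\Omega X_f\,\mathbf{col}\{\Omega X_p,U_p\}^\dagger$. By (5),

$$\Omega X_f=\Sigma_1\Omega X_p+\Sigma_uU_p,\qquad\Sigma_1P_1=P_1A_1.\tag{9}$$

For the fast part, apply (6)–(8) to

$$X_p'=(I-\Omega)X_p,\qquad X_f'=(I-\Omega)X_f,\qquad W'=\mathbf{col}\{\Omega X_p,W\}.$$

If $g\in Ker(W')$, then $z_1=0$, $u=0$ and $C_2z_2^+=0$, while $X_p'g=P_2Rz_2^+$ and $X_f'g=P_2z_2^+$. By Assumption 1, $X_p'g=0$ then implies $X_f'g=0$. So the primed version of (4) is solvable.

Let $\tilde R=P\,\mathrm{diag}(0,R)P^{-1}$. Every $x\in Ker(H')=X_p'Ker(W')$ satisfies $x=\tilde R\Phi'x$. Hence every $x\in Ker(G'_\nu)$ satisfies $x=\tilde R^\nu(\Phi')^\nu x=0$. Lemma 1 now gives

$$X_f'=\Sigma_X'X_p'+\Sigma_1'\Omega X_p+\Sigma_2'W\tag{10}$$

with $\Sigma_X'$ Schur stable. By (6) and (8), the images of $\Sigma_X'$ and $\Sigma_1'$ lie in $Im(X_f')\subseteq Ker(\Omega)$.

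Adding (9) and (10) gives a solution of (4) with

$$\Sigma_X=\Sigma_X'+(\Sigma_1+\Sigma_1'-\Sigma_X')\Omega.$$

This matrix leaves $Ker(\Omega)$ invariant, equals $\Sigma_X'$ there, and induces $A_1$ on the quotient. It is therefore Schur stable.

Computing $\Omega$ takes $\ell+10$ operations, the projected data take 4, (9) takes 3, (10) takes $4\ell+20$, and the assembly takes 6. $\square$

## 4. Lower bound with and without unknown inputs

The proof has two parts. On suitable data, the gains returned by a short formula satisfy a linear recurrence of low order. A trace argument then shows that no such gains are stabilizing.

A *regularization* of a formula replaces each $M^\dagger$ by $(\epsilon I+M^\top M)^{-1}M^\top$, with its own $\epsilon>0$. This expression is continuous in $M$ and tends to $M^\dagger$ as $\epsilon\to0$. Letting the parameters tend to zero one at a time, in order of occurrence, shows that *on fixed data, the output of a formula lies in the closure of the outputs of its regularizations*.

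The next lemma is the standard linear fractional realization of a matrix expression [12,13], with a count of its blocks.

**Lemma 2 (Realization of a formula).** The output of a regularized formula of length at most $N$ can be written as

$$\Sigma=\Theta_{11}+\Theta_{12}(I-\Delta\Theta_{22})^{-1}\Delta\Theta_{21}.\tag{11}$$

Here $\Delta$ is block diagonal with at most $2^N$ blocks $\Delta_i$, each a data matrix or its transpose. The matrices $\Theta_{ij}$ are scalar, with coefficients that depend only on the regularized formula. Moreover, $I-\Delta\Theta_{22}$ is invertible for all real data matrices of all dimensions.

**Proof:** We show by induction that $Z_i$ has such a representation with at most $2^i$ blocks. A data matrix needs one block, and forming an operand does not change the number. Sums and products are realized by parallel and series connection. The numbers of blocks add, and $I-\Delta\Theta_{22}$ is block triangular with the previous matrices on its diagonal.

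The regularized inverse of $M$ is the upper right block of $G^{-1}$, where

$$G=\begin{bmatrix}\epsilon I&M^\top\\M&-I\end{bmatrix}.$$

The matrix $G$ is invertible for all data and has a representation (11) with twice as many blocks as $M$. Its term $\Theta_{11}$ is its value at zero data, so $\Theta_{11}$ has a scalar inverse. Put $\Theta^\times=\Theta_{22}-\Theta_{21}\Theta_{11}^{-1}\Theta_{12}$. Then

$$\det(I-\Delta\Theta^\times)\det\Theta_{11}=\det(I-\Delta\Theta_{22})\det G\ne0,$$

$$G^{-1}=\Theta_{11}^{-1}-\Theta_{11}^{-1}\Theta_{12}(I-\Delta\Theta^\times)^{-1}\Delta\Theta_{21}\Theta_{11}^{-1}.$$

This is the required representation. $\square$

For $c\in\mathbb R^n$ with $n\ge2$ and $c_n=1$, define

$$A_c=(I-e_nc^\top)J^\top,\qquad\gamma_c(\zeta)=\sum_{j=0}^{n-1}c_{n-j}\zeta^j.$$

The matrix $A_c$ is a companion matrix. It satisfies $\det(I-\zeta A_c)=\gamma_c$, $c^\top A_c=0$, and $e_j^\top A_c=e_{j+1}^\top$ for $1\le j<n$.

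**Lemma 3 (Characteristic polynomial).** Let $M=A_c-\kappa_1e_1^\top-\kappa_2e_2^\top-\kappa_3c^\top$ and $\varphi=\det(I-\zeta M)/\gamma_c$. There are polynomials $\alpha_1,\alpha_2,\alpha_3$ of degree at most two such that

$$\zeta\varphi\equiv\alpha_1(1+\hat\kappa_1)+\alpha_2\hat\kappa_2+\alpha_3\hat\kappa_3\pmod{\zeta^{n+1}}.\tag{12}$$

If $\kappa_2=0$, then

$$\varphi\equiv(1+\hat\kappa_1)(1+\zeta c^\top\kappa_3)-\zeta(c^\top\kappa_1)\hat\kappa_3\pmod{\zeta^{n+1}}.\tag{13}$$

**Proof:** With $K=[\kappa_1,\kappa_2,\kappa_3]$, the series $\varphi$ is the determinant of

$$I_3+\zeta\,[e_1,e_2,c]^\top(I-\zeta A_c)^{-1}K.$$

The first row is congruent to $(1+\hat\kappa_1,\hat\kappa_2,\hat\kappa_3)$, and the third row equals $(0,0,1)+\zeta c^\top K$. This gives (13).

Since $e_1^\top(I-\zeta A_c)=e_1^\top-\zeta e_2^\top$, multiplying the second row by $\zeta$ and subtracting the first gives $(-1,\zeta,0)-\zeta e_1^\top K$. Expansion along the first row now gives (12). $\square$

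For the rest of this section, let

$$n\ge3,\qquad h=\lfloor n/3\rfloor,\qquad c=e_n+8e_{n-h},$$

so that $\gamma_c=1+8\zeta^h$. Consider three systems, each with an experiment of length $T=n+1$.

- **(a) A descriptor system without finite poles.** Take $E=J$, $A=I$, $B=-e_1$ and $C=c^\top$. The input is a unit impulse at time $n$. Here $s=n$ and $x(k)=\mathbf{col}\{u(k),\dots,u(k+n-1)\}$.
- **(b) A nonsingular system.** Take $E=I$, $A=A_c$, $B=e_n$ and $C=e_1^\top$. The experiment has $x_d(0)=0$ and $u_d(k)=c^\top e_{n-k}$.
- **(c) A stable nonsingular system with an unknown input.** Take $E=I$, $A=J^\top$, $F=e_n$, $C=[e_1,c]^\top$ and no known input. The experiment has $x_d(0)=0$, and $\eta_d$ is a unit impulse at time $0$.

In all three cases $x_d(k)=e_{n+1-k}$ for $0\le k\le n+1$. Label the coordinates of the sample space by $t=n+1-k\in\{1,\dots,n+1\}$. Then

$$X_p=[I_n,0],\qquad X_f=[0,I_n].\tag{14}$$

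The rows of $W$ are $c^\top X_f$, $e_1^\top X_p$, and one or both of $e_2^\top X_p$ and $c^\top X_p$.

Assumption 1 holds in each case. The matrix in Assumption 2 is a permutation matrix in (a) and (c), and is unit triangular in (b). In (c), $CF\ne0$, so the UIO matching condition holds. Regarding $x_n$ as a disturbance acting on $x_1,\dots,x_{n-1}$ turns (c) into an ESO problem in the sense of [1, Section 5], with the same data.

Column $n+1$ of (4) forces the coefficient of $c^\top X_f$ to be $e_n$. The remaining columns are then equivalent to

$$\Sigma_X=A_c-\kappa_1e_1^\top-\kappa_2e_2^\top-\kappa_3c^\top,\tag{15}$$

where $\kappa_1,\kappa_2,\kappa_3$ are the columns of $\Sigma_W$ multiplying $e_1^\top X_p$, $e_2^\top X_p$ and $c^\top X_p$. An absent row has $\kappa_i=0$.

Stable solutions exist. Indeed, take $\kappa_2=\kappa_3=0$ and $1+\hat\kappa_1\equiv1/\gamma_c$ modulo $\zeta^{n+1}$. Then (13) shows that $\Sigma_X$ is nilpotent.

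**Lemma 4 (Short formulas give recurrent gains).** Let $\Sigma$ be the output of a formula of length $N$ on any of these data sets, and let $w=2^N$. There is a nonzero polynomial $\chi$ of degree at most $2w$ such that, for every column $\kappa$ of $\Sigma_W$, the product $\chi\hat\kappa$ is congruent modulo $\zeta^{2h}$ to a polynomial of degree at most $2w+1$.

**Proof:** We may normalize the coefficient vector of $\chi$ to unit length. By compactness, the stated property is then closed in $\Sigma$. It therefore suffices to treat (11).

Write $\kappa=\Sigma\omega$, where $\omega$ is supported in an input or output block. Then

$$v=\Delta r,\qquad r=\Theta_{22}v+\Theta_{21}\omega,\qquad\Sigma\omega=\Theta_{11}\omega+\Theta_{12}v\tag{16}$$

for suitable $v$ and $r$. Call a block *long* if it lies in the state space or the sample space. Scalar matrices do not mix base spaces. Hence $\kappa$ and the long blocks of $r$ are real linear combinations of the long blocks of $v$, with coefficients independent of $\omega$.

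By (14), a long block $v_i=\Delta_ir_i$ satisfies, modulo $\zeta^{2h}$,

$$\zeta\hat v_i\equiv\begin{cases}\zeta\hat r_i,&\Delta_i=X_p\text{ or }X_p^\top,\\ \hat r_i-(r_i)_1\zeta,&\Delta_i=X_f,\\ \zeta^2\hat r_i,&\Delta_i=X_f^\top,\\ \text{a polynomial of degree at most }3,&\Delta_i=U_p^\top,\ Y_p^\top\text{ or }Y_f^\top.\end{cases}$$

The last case holds because every row of $W$ vanishes at the positions $3\le t<n-h$, and $n-h\ge2h$.

Collect the series of the long blocks in a vector $\hat v$. Then $\Lambda(\zeta)\hat v\equiv f(\zeta)$, where the entries of $f$ have degree at most three. The square matrix $\Lambda$ has size at most $w$, has entries of degree at most two, and does not depend on $\omega$.

Now evaluate $I-\Delta\Theta_{22}$ on the one-dimensional data $X_p=X_f=1$, $W=0$. Up to a permutation, the result is $\mathrm{diag}(\Lambda(1),I)$, and it is invertible by Lemma 2. Thus $\chi=\det\Lambda$ is nonzero and has degree at most $2w$. Finally, $\chi\hat v\equiv\mathrm{adj}(\Lambda)f$, and the right side has degree at most $2(w-1)+3$. $\square$

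**Theorem 3 (Lower bound).** For each of the data sets (a), (b) and (c), every formula that returns a stable solution has length $N>\log_2n-6$.

**Proof:** Suppose that a stable solution is returned with $N\le\log_2n-6$, and put $w=2^N$. Then $h\ge16w\ge8w+8$ and $n\le4h$.

Let $\varphi=\det(I-\zeta\Sigma_X)/(1+8\zeta^h)$. By (12), (15) and Lemma 4, there is a polynomial $\psi$ of degree at most $2w+3$ such that $\zeta\chi\varphi\equiv\psi$ modulo $\zeta^{2h}$.

Let $\mu$ be the order of vanishing of $\zeta\chi$ at zero, so that $1\le\mu\le2w+1$. Since $\varphi(0)=1$, the polynomials $\zeta\chi$ and $\psi$ have the same lowest term. Dividing by this term gives

$$\chi_0(\zeta)\det(I-\zeta\Sigma_X)\equiv\psi_0(\zeta)(1+8\zeta^h)\pmod{\zeta^{2h-\mu}},\tag{17}$$

where $\chi_0(0)=\psi_0(0)=1$ and $\deg\chi_0+\deg\psi_0\le4w+4-2\mu$.

Apply the map $f\mapsto-\zeta f'/f$ to (17). It preserves the congruence, turns products into sums, and sends $1-\lambda\zeta$ to $\sum_{j\ge1}\lambda^j\zeta^j$. With $\delta$ denoting the Kronecker symbol, we obtain

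$$\mathrm{tr}(\Sigma_X^j)=-8h\,\delta_{j,h}+\sigma_j,\qquad1\le j<2h-\mu,\tag{18}$$

where $(\sigma_j)$ is a linear combination of at most $4w+4-2\mu$ geometric sequences.

Put $\bar h=h-\lceil\mu/2\rceil$, and consider the Hankel matrix

$$\mathcal T=\big[\mathrm{tr}(\Sigma_X^{i+j-1})\big]_{i,j=1}^{\bar h}.$$

All its entries are covered by (18). The first term in (18) contributes an antidiagonal of $2\bar h-h\ge h-\mu-1$ entries equal to $-8h$. The second contributes a matrix of rank at most $4w+4-2\mu$. By Weyl's inequality, the number of singular values of $\mathcal T$ that are at least $8h$ is no smaller than

$$(h-\mu-1)-(4w+4-2\mu)\ge h-4w-4\ge h/2.$$

So the nuclear norm of $\mathcal T$ is at least $4h^2\ge nh$.

On the other hand, $\mathcal T=\sum_\lambda\lambda\,b_\lambda b_\lambda^\top$, where $\lambda$ runs over the $n$ eigenvalues of $\Sigma_X$ and $b_\lambda=(1,\lambda,\dots,\lambda^{\bar h-1})^\top$. Since $|\lambda|<1$, the nuclear norm is at most $n\bar h<nh$. This is a contradiction. $\square$

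**Corollary 1 (Optimal length).** No single formula returns a stable solution whenever one exists. More precisely, the following hold for $n,s\ge3$.

(i) Let $N^*(n)$ be the length of the shortest successful formula, maximized over all data sets of order $n$ that admit a stable solution. Then

$$\log_2n-6<N^*(n)<\log_2n+25.$$

(ii) Consider all stable systems without unknown inputs and of index at most $s$, under Assumptions 1 and 2. The shortest formula that succeeds on all of them has length between $\log_2s-6$ and $5\lceil\log_2s\rceil+43$.

**Proof:** Part (i) follows from Theorems 1(ii) and 3. Part (ii) follows from Theorem 2 and from Theorem 3 for system (a) with $n=s$. $\square$

**Remark 2.** Large gains are not the cause of the obstruction. For $n\ge9$, the deadbeat solution above has $\kappa_1=-8e_h+64e_{2h}-512e_{3h}$, so its entries are bounded independently of $n$. Nor is anything lost by requiring (4). The recorded trajectory starts and ends at zero, so it can be repeated periodically. The residual of (4) is then periodic, and it must vanish if the estimation error of (3) tends to zero.

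**Remark 3.** As observed in [1], singular and nonsingular systems share the equation (4). Corollary 1(ii) shows that they differ in the cost of solving it. For stable nonsingular systems without unknown inputs, the formula $[X_f\,\mathbf{col}\{X_p,U_p\}^\dagger,0,0]$ of length three always works under Assumption 2. For singular systems no fixed formula works, even when there are no finite poles.

## 5. Extension to arbitrary experiments

Theorem 3 uses particular experiments. One might hope that a different input, or a preprocessing step such as whitening the states, restores a closed form. The next theorem rules this out, even if $E$, $A$ and $B$ are known.

We use the following facts about nonempty semialgebraic sets [16, Sections 2.8, 2.9 and 9.3]. Taking closures or semialgebraic images does not increase dimension. The frontier $\bar{\mathcal S}\setminus\mathcal S$ has smaller dimension than $\mathcal S$. A set of dimension $j$ contains a smooth submanifold of dimension $j$. If all fibers of a semialgebraic map have dimension at most $j$, the dimension of its domain exceeds that of its image by at most $j$.

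**Theorem 4 (Lower bound for every experiment).** Let $(E,A,B)$ be regular, stable and C-controllable, with $rk(E)=n-1$ and index $s$. Fix an input–state record satisfying Assumption 2. Fix also any finite list of matrices between base spaces, which formulas may use as additional data matrices. Then there is $C\in\mathbb R^{1\times n}$ such that Assumption 1 holds and (4) has a stable solution, but every formula returning one has length $N>\frac12\log_2s-3$.

**Proof:** Since $rk(E)=n-1$, we have $n_2=s$ and may take $R=J\in\mathbb R^{s\times s}$. Put $\bar P=[0,I_s]P^{-1}$. We consider $C=c^\top\bar P$, where $c\in\mathbb R^s$ and $c_s=1$. Assumption 1 holds for every such $C$, and Theorem 2 provides a stable solution.

We may assume $s\ge64$. Let $N=\lfloor\frac12\log_2s-3\rfloor$ and $w=2^N$, so that $s\ge64w^2$. Suppose that for every $c$, some formula of length at most $N$ returns a stable solution.

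We work in the algebra $\mathcal A=\mathbb R[\zeta]/(\zeta^s)$. The polynomials $\gamma_c$ fill the set $\mathcal G=1+\zeta\mathcal A$, which has dimension $s-1$.

*Step 1: reduction to the fast subsystem.* For any $\Sigma$, let $\Sigma_{Y_p}$ be the column that multiplies $Y_p$, and define

$$M=\bar P\Sigma_XP_2,\qquad\kappa_3=\bar P\Sigma_{Y_p},\qquad\kappa_1=-Me_1-c_1\kappa_3.$$

Let $\varphi[\Sigma]\in\mathcal A$ be the right side of (13).

Now let $\Sigma$ be a stable solution. Taking $u=0$ and $z_2^+=0$ in (4) and (5) gives $\Sigma_XP_1=P_1A_1$. Hence $M$ is Schur stable. Taking $u=0$ and $z_1=0$, and using $Im(Q)=\mathbb R^s$, gives

$$I=(M+\kappa_3c^\top)J+\kappa_0c^\top$$

for some vector $\kappa_0$. Applying this identity to $e_s$ shows that $\kappa_0=e_s$. Multiplying it on the right by $J^\top$, with $JJ^\top=I-e_1e_1^\top$, yields $M=A_c-\kappa_1e_1^\top-\kappa_3c^\top$. By Lemma 3,

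$$\varphi[\Sigma]=\pi/\gamma_c,\qquad\pi=\det(I-\zeta M).\tag{19}$$

Here $\pi(0)=1$, and the coefficients of $\pi$ are at most $2^s$ in modulus.

*Step 2: short formulas are linear in $\gamma_c$ once few parameters are fixed.* Consider a regularized formula (11). The vectors $\bar P\Sigma_XP_2e_1$ and $\kappa_3$ have the form $\bar P\Sigma\omega$ for two fixed vectors $\omega$.

Let $\Delta_0$ be $\Delta$ with $Y_p$ and $Y_f$ replaced by zero. It does not depend on $c$, and $I-\Delta_0\Theta_{22}$ is invertible by Lemma 2, whose proof is unaffected by the additional data matrices. From (16),

$$\Sigma\omega=\Theta_{11}\omega+\Theta_{12}(I-\Delta_0\Theta_{22})^{-1}(\Delta_0\Theta_{21}\omega+f),\qquad f=(\Delta-\Delta_0)r.$$

Since $p=1$, each block of $f$ is zero, a number $\beta_i$, or a vector $\beta_iX_p^\top\bar P^\top c$ or $\beta_iX_f^\top\bar P^\top c$.

Regard the following as free parameters: the at most $(w+1)(w+4)$ coefficients of $\Theta$, the at most $2w$ numbers $\beta_i$, and the three numbers $c_1$, $c^\top\kappa_1$ and $c^\top\kappa_3$. Their total number is at most

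$$d=w^2+7w+7.$$

For fixed parameter values, the resulting expression for $\varphi[\Sigma]$ is affine in $c$. Since $c_s=1$, we may write it as a linear function of $\gamma_c$. Its graph is an $s$-dimensional subspace of $\mathcal A^2$, and it depends semialgebraically on the parameters.

Identify subspaces with their orthogonal projectors. Let $\mathcal F$ be the closure of the set of all these graphs, taken over the finitely many possible block patterns of $\Delta$. Then $\mathcal F$ is compact and semialgebraic, and $\dim\mathcal F\le d$. By compactness, the following passes from regularizations to all formulas of length at most $N$: *the pair $(\gamma_c,\varphi[\Sigma])$ lies in a member of $\mathcal F$.*

*Step 3: rescaling.* For $t>0$, let $\tau_t$ be the automorphism $f(\zeta)\mapsto f(t\zeta)$ of $\mathcal A$, acting also on both factors of $\mathcal A^2$. Define

$$\mathcal S=\{(t,\tau_tL):0<t\le1,\ L\in\mathcal F\},\qquad\mathcal F_0=\{L:(0,L)\in\bar{\mathcal S}\}.$$

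We have $\dim\mathcal S\le d+1$, and $\{0\}\times\mathcal F_0$ lies in the frontier of $\mathcal S$. Hence $\dim\mathcal F_0\le d$.

Given $a\in\mathcal G$ and $t\in(0,1]$, choose $c$ with $\gamma_c=\tau_{1/t}a$. By (19) and Step 2, there are $L_t\in\mathcal F$ and $\pi_t$ with

$$\big(a,(\tau_t\pi_t)/a\big)\in\tau_tL_t.$$

The coefficients of $\pi_t$ are bounded, so $\tau_t\pi_t\to1$ as $t\to0$. Passing to a convergent subsequence of subspaces shows that *every pair $(a,a^{-1})$ with $a\in\mathcal G$ lies in a member of $\mathcal F_0$.*

*Step 4: one subspace contains few such pairs.* Let $L\subset\mathcal A^2$ have dimension $s$. Suppose that $\{a\in\mathcal G:(a,a^{-1})\in L\}$ contains a smooth manifold of dimension $j\ge1$, and fix a point $a$ on it. The elements of $\mathcal G$ congruent to $a$ modulo $\zeta^{s-j+1}$ form a set of dimension $j-1$. So the manifold contains a point $a'$ for which $a-a'$ vanishes to order at most $s-j$.

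Differentiation shows that $L$ contains the two $j$-dimensional spaces

$$\{(b,-ba^{-2}):b\text{ tangent at }a\},\qquad\{(b,-b(a')^{-2}):b\text{ tangent at }a'\}.$$

A common element satisfies $b(a-a')=0$, because $a$, $a'$ and $a+a'$ are units. The intersection therefore has dimension at most $s-j$. It follows that $s\ge2j-(s-j)$, that is, $j\le2s/3$.

By Step 4, the set $\{(L,a)\in\mathcal F_0\times\mathcal G:(a,a^{-1})\in L\}$ has dimension at most $d+2s/3$. By Step 3, it projects onto $\mathcal G$. Hence $s-1\le d+2s/3$, and so $s\le3(w^2+7w+8)\le48w^2$. This contradicts $s\ge64w^2$. $\square$

**Remark 4.** The additional matrices may include the model, its decomposition (2), and any factorization of the input–state data. They must be fixed before $C$ is chosen, as must the experiment, since otherwise they could encode the answer. Unlike Theorem 3, this result does not construct $C$ or bound its norm.

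## 6. Numerical Examples

The following examples are computed in exact arithmetic.

**Example 1.** Apply the choice $K_1=0$, that is, $\Sigma=X_fD^\dagger$, to system (a). This is the minimum-norm solution of (15) with $\kappa_2=0$. Since $A_ce_1=0$, $e_1^\top c=0$ and $c^\top c=65$,

$$\Sigma_X=A_c(I+e_1e_1^\top+cc^\top)^{-1}=A_c\big(I-\tfrac1{66}cc^\top\big).$$

As $c^\top A_c=0$, this matrix has the same eigenvalues as $A_c$. Thus $h$ observer poles have modulus $8^{1/h}>1$, although the system has no finite poles. For $n=3$,

$$\Sigma_X=\frac1{66}\begin{bmatrix}0&2&-8\\0&-8&65\\0&64&-520\end{bmatrix},$$

with eigenvalues $0$, $0$ and $-8$.

**Example 2.** Apply (6)–(8) to the same data, with $n=3$ and $\ell=2$. Put $\xi=(0,1,-8)^\top$ and $\xi^+=(1,-8,64)^\top$. Then

$$\Phi=\frac{\xi^+\xi^\top}{65},\qquad H=I-\frac{\xi\xi^\top}{65},\qquad G_5=H+\frac{266305}{65^2}\,\xi\xi^\top,$$

and (8) gives

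$$\Sigma_X=\xi^+\Big(\frac{\xi^\top}{65}+\frac{8^7}{266305}\,e_1^\top\Big).$$

Its eigenvalues are $0$, $0$ and $-33288/266305\approx-0.125$, so the observer converges.

## 7. Conclusion

No fixed expression in sums, products, transposes and pseudoinverses of the data matrices returns a stable full-order observer whenever one exists. With tuned scalars, the worst-case length is $\log_2n+O(1)$, and the lower bound applies to standard, unknown input and extended state observers. For stable systems without unknown inputs, under Assumptions 1 and 2, the length is governed by the nilpotency index. It remains open whether a fixed formula exists when singular value decompositions of matrices involving the outputs are admitted as operations.
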